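# Instability of a Class of Projection-Free Gradient Tracking Neurodynamics under a Change of Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves an impossibility theorem for continuous-time gradient tracking on the nonnegative orthant. Every agent runs, on every coordinate, the same finite-dimensional neuron, which is driven by the local tracker and the primal disagreement and does not depend on the costs. The neuron is assumed to be smooth near rest states that encode the KKT conditions, and not to freeze its boundary coordinates. On every connected undirected graph with at least two agents, such a flow fails to be exponentially stable for some strongly convex quadratic costs. More precisely, consider strictly complementary optima with both zero and positive coordinates. Either the Jacobian is singular for all costs, or almost every family of positive definite local Hessians becomes exponentially unstable after a diagonal rescaling. The projection-free flow of Li, Guo and Meng is in the second case for all gains, and for it the rescaling is a change of units of the variables. For their nominal gains on even rings the limit is found exactly: all strictly complementary instances with $\mu$-strongly convex $C^2$ local costs are locally exponentially stable if and only if $\mu\ge476/1053\approx0.452$.

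## I. Introduction

Nonnegative regression over a network often involves variables measured in unrelated units. Changing those units preserves the orthant, convexity and the support of the solution. This paper asks whether it also preserves the stability of a distributed solver.

Gradient tracking [2], [3] lets each agent estimate the average gradient by local communication. Without constraints, its continuous-time version converges exponentially for all smooth strongly convex costs, with no gain to tune [4]. General constructions combine a centralized method with a consensus estimator [5], [6]. They extend to constrained problems when the optimizer is slow enough for the problem at hand [7].

Centralized neurodynamic and augmented primal–dual flows handle inequalities through multipliers, without projecting the state [8], [9]. Li, Guo and Meng [1], whose work is the closest to this paper, couple such a multiplier to a gradient tracker. They prove local and, for quadratic costs, global exponential convergence, provided that a matrix inequality is feasible for the given instance. Their theorems leave open whether this proviso can be removed, either for their flow or by a better design of the dual dynamics.

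Earlier negative results concern other obstructions: too little memory [2], [10], directed graphs [11], nonconvex costs [12], and negative curvature in centralized multiplier feedback [13]. Here the memory is arbitrary, the graph is undirected, and every local cost is strongly convex. The paper makes three contributions.

1. **An impossibility theorem.** Consider any exact coordinatewise neuron with fixed gains that reads only its tracker and the primal disagreement, and that does not freeze the boundary. The resulting flow is not exponentially stable on all strongly convex quadratics (Theorem 1). For the flow of [1], with any gains, every strictly complementary instance that is heterogeneous in the sense of Definition 1 is unstable in suitable units (Corollary 1).

2. **Sharpness of the dichotomy.** A neuron that freezes the boundary is locally exponentially stable on every strictly complementary, strongly convex instance. A projection-free neuron with a singular Jacobian converges globally, but its trackers need not estimate the average gradient (Propositions 1 and 2).

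3. **An exact critical curvature.** For the gains of [1] on an even ring, local exponential stability holds for all strictly complementary instances with $\mu$-strongly convex local costs exactly when $\mu\ge476/1053$ (Theorem 2). No bound on the smoothness constant or the dimension is needed. The nominal experiments of [1] use $\mu=0.5$.

Translating exactness into poles and zeros of modal transfer functions follows [6], [10]. The energy argument is the classical one for dissipation-induced instability in mechanics [14]. The new step is to show that a tracker and an active constraint together create modes of negative energy.

Section II formulates the problem, and Section III defines the class and identifies the mechanism. Section IV proves the main results, Section V gives an explicit instance, and Section VI concludes.

## II. Problem Formulation

A group of $n\ge2$ agents on a connected undirected graph solves

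$$
\min_{x\in\mathbb R^d,\;x\ge0}\;F(x)=\frac1n\sum_{i=1}^n f_i(x).
$$

The sparsity term $\kappa\|x\|_1$ of [1] is linear on the orthant. We absorb it into each $f_i$, and its gradient into the tracker.

**Assumption 1 (Costs).** Each $f_i$ is $C^2$ and strongly convex. The minimizer $x^*$ and the multiplier $\lambda^*=\nabla F(x^*)$ are strictly complementary. That is, the *active* set $\mathcal A=\{j:\lambda_j^*>0\}$ and the *free* set $\mathcal I=\{j:x_j^*>0\}$ partition the coordinates.

Put $H_i=\nabla^2f_i(x^*)$ and $H=\operatorname{blkdiag}(H_i)$. A *change of units* replaces every $f_i(x)$ by $f_i(Dx)$, where $D$ is positive and diagonal. It sends $(x^*,\lambda^*,H_i)$ to $(D^{-1}x^*,D\lambda^*,DH_iD)$. We write $DHD$ for the rescaled family.

**Definition 1 (Heterogeneity).** A family $H_i\succ0$ is *heterogeneous* if $\mathcal A$ and $\mathcal I$ are nonempty and the matrices

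$$
R_i=H_{i,\mathcal{AA}}^{-1}H_{i,\mathcal{AI}}
$$

are not all equal.

When both sets are nonempty, almost every family is heterogeneous.

The graph Laplacian is $\mathcal L$, with eigenvalues $0=\nu_1<\nu_2\le\dots\le\nu_n$, and $\mathbf L=\mathcal L\otimes I$. Bold vectors are stacked over the agents, and $\nabla f(\mathbf x)=(\nabla f_i(x_i))_i$. We use Hurwitz's theorem in the following form: under locally uniform convergence of holomorphic functions, each isolated zero of the limit attracts as many zeros as its multiplicity.

## III. Algorithm Class and Equilibrium Analysis

### A. Algorithm Class

A *neuron* consists of locally Lipschitz maps $\Phi:\mathbb R^k\times\mathbb R^2\to\mathbb R^k$ and $X,S:\mathbb R^k\to\mathbb R$, for any finite $k$. Agent $i$ runs one copy for each coordinate $j$:

$$
\begin{aligned}
&\dot\xi_{ij}=\Phi\big(\xi_{ij},q_{ij},(\mathbf{Lx})_{ij}\big),\qquad x_{ij}=X(\xi_{ij}),\qquad \sigma_{ij}=S(\xi_{ij}),\\
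&\mathbf q=\mathbf y+\nabla f(\mathbf x),\qquad \dot{\mathbf y}=-\mathbf L(\mathbf q+\boldsymbol\sigma).
\end{aligned}
\tag{1}
$$

The second line is the tracker of [1], written without Hessians. The state space is the invariant subspace $\sum_i y_i=0$, on which the certificates of [1] are posed.

**Definition 2 (Exactness).** A neuron is *exact* if there are $C^1$ curves $\xi^{\rm a}(v)$ and $\xi^{\rm f}(v)$, $v>0$, such that

$$
\Phi(\xi^{\rm a}(v),v,0)=0,\quad X(\xi^{\rm a}(v))=0,\qquad
\Phi(\xi^{\rm f}(v),0,0)=0,\quad X(\xi^{\rm f}(v))=v,
\tag{2}
$$

and $\Phi,X,S$ are $C^1$ near these points.

Thus the neuron can rest on the boundary under any positive gradient, and at any positive value under zero gradient. The *KKT equilibrium* of (1) is given by

$$
\xi_{ij}=\xi^{\rm a}(\lambda_j^*)\ \ (j\in\mathcal A),\qquad \xi_{ij}=\xi^{\rm f}(x_j^*)\ \ (j\in\mathcal I),\qquad y_i=\lambda^*-\nabla f_i(x^*).
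$$

It is locally exponentially stable exactly when its Jacobian is Hurwitz.

Let $J(H)$ denote this Jacobian when the positive entries of $x^*$ and $\lambda^*$ equal one. Every family $H_i\succ0$ occurs in this way, through the quadratic costs

$$
f_i(x)=\tfrac12(x-x^*)^\top H_i(x-x^*)+\lambda^{*\top}x.
\tag{3}
$$

Suppose that the neuron and the curves (2) are positively homogeneous of degree one, as in all examples below. Then the derivatives are constant along each curve, so the normalization is immaterial. In that case $J(DHD)$ is the Jacobian of the same instance in new units.

At the rest point of type $\alpha\in\{\mathrm a,\mathrm f\}$ with $v=1$, let $A,b_q,b_w$ be the three partial derivatives of $\Phi$. Let $c_x,c_\sigma$ be the derivatives of $X,S$, and set

$$
N^\alpha(s)=\det\begin{bmatrix}sI-A&b_q\\c_x&0\end{bmatrix}
=-c_x\operatorname{adj}(sI-A)\,b_q .
\tag{4}
$$

**Definition 3 (Live Boundary).** An exact neuron is *live* if $N^{\rm a}\not\equiv0$, and *frozen* otherwise.

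Liveness is the meaning of projection-free in this paper: a coordinate resting on the boundary responds, to first order, to a variation of its tracker.

With $w=(\mathbf{Lx})_{ij}$, the neuron of [1] has state $(m,x,\lambda,\sigma)$ and positive gains:

$$
\begin{aligned}
\varepsilon\dot m&=-\eta m-q+\lambda-\rho w,& \dot x&=m,\\
\dot\lambda&=-\beta\lambda-\min\{\lambda,x\}+\beta q,& \dot\sigma&=-w-\gamma_s\sigma .
\end{aligned}
\tag{5}
$$

It is exact, with $\xi^{\rm a}(v)=(0,0,v,0)$ and $\xi^{\rm f}(v)=(0,v,0,0)$.

### B. Algorithm Properties

For each type define

$$
\Delta_0^\alpha(s)=\det(sI-A),\qquad
\Delta_\nu^\alpha(s)=\det\begin{bmatrix}sI-A-\nu b_wc_x&-b_q\\ \nu c_\sigma&s+\nu\end{bmatrix}\quad(\nu>0).
$$

In an orthonormal eigenbasis of $\mathcal L$, each component of a stacked vector has an eigenvalue $\nu$ and a type $\alpha$. We call $\nu=0$ the *mean* mode and $\nu>0$ the *disagreement* modes. In this basis let $\boldsymbol\Delta(s)$ be diagonal with entries $\Delta_\nu^\alpha$. Let $\mathbf N(s)$ be diagonal with entries $N^\alpha$ for $\nu=0$ and $sN^\alpha$ for $\nu>0$.

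**Lemma 1 (Modal Form).** For every exact neuron,

$$
\det(sI-J(H))=\det\big(\boldsymbol\Delta(s)+\mathbf N(s)H\big),\qquad N^{\rm a}(0)=\Delta_0^{\rm f}(0)=0 .
\tag{6}
$$

Call the neuron *regular* on the graph if

$$
N^{\rm f}(0)\,\Delta_0^{\rm a}(0)\prod_{l=2}^n\Delta_{\nu_l}^{\rm a}(0)\,\Delta_{\nu_l}^{\rm f}(0)\ne0 .
$$

If it is regular, $J(H)$ is nonsingular for every $H\succ0$. If it is not regular and $\mathcal A,\mathcal I$ are nonempty, $J(H)$ is singular for every $H$.

*Proof.* Treat the gradient perturbation $\mathbf g=H\mathbf x$ as an input. The linearization splits into the scalar-input systems

$$
\dot\xi=(A+\nu b_wc_x)\xi+b_qq,\qquad \dot y=-\nu(q+c_\sigma\xi),\qquad q=y+g,
$$

with $y$ absent for $\nu=0$. Their characteristic polynomials are $\Delta_\nu^\alpha$.

Replacing $A$ by $A+\nu b_wc_x$ is a row operation in (4). Hence $x=-N^\alpha q/\chi_\nu$, where $\chi_\nu=\det(sI-A-\nu b_wc_x)$. For $\nu>0$, eliminating $y$ gives $q=s\chi_\nu g/\Delta_\nu^\alpha$. Thus $\mathbf x=-\boldsymbol\Delta^{-1}\mathbf N\mathbf g$, and closing the loop gives the determinant identity.

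Differentiating (2) shows that $(d\xi^{\rm a}/dv,-1)$ is a null vector of the matrix in (4) at $s=0$. For the free type it gives $A\,d\xi^{\rm f}/dv=0$ and $c_x\,d\xi^{\rm f}/dv=1$. This proves (6).

At $s=0$, only the free mean rows of $\boldsymbol\Delta+\mathbf NH$ can have off-diagonal entries. Their principal block is $N^{\rm f}(0)\frac1n\sum_iH_{i,\mathcal{II}}$. The determinant is the determinant of this block times the remaining diagonal entries, which proves the last two claims. ∎

For neuron (5), put $\Lambda_\nu(s)=\varepsilon s^2+\eta s+\rho\nu$. Its active and free linearizations are

$$
\big((s+\beta)\Lambda_\nu+1\big)x=-sq,\qquad (s+1+\beta)\Lambda_\nu x=-(s+1)q,
$$

with $\sigma=-\nu x/(s+\gamma_s)$ in both cases. Hence $N^{\rm a}=s(s+\gamma_s)/\varepsilon$ and $N^{\rm f}=(s+1)(s+\gamma_s)/\varepsilon$. The diagonal entries of $\mathbf Z=\mathbf N^{-1}\boldsymbol\Delta$ are, for all $\nu\ge0$,

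$$
\begin{aligned}
Z_\nu^{\rm a}(s)&=\frac{(s+\nu)\big((s+\beta)\Lambda_\nu+1\big)}{s^2}+\frac{\nu^2}{s(s+\gamma_s)},\\
Z_\nu^{\rm f}(s)&=\frac{(s+\nu)(s+1+\beta)\Lambda_\nu}{s(s+1)}+\frac{\nu^2}{s(s+\gamma_s)} .
\end{aligned}
\tag{7}
$$

Every factor in the regularity condition is therefore positive, so (5) is live and regular for all gains and graphs. A number $s\ne0$ with $\operatorname{Re}s\ge0$ is an eigenvalue of its Jacobian exactly when $\mathbf Z(s)+H$ is singular.

### C. Mechanism: Negative-Energy Disagreement

In an active disagreement mode, the transfer function from $g$ to $x$ vanishes at least twice at $s=0$. One zero comes from exactness and one from the tracker. Rescaling the variables isolates this feature.

Fix an exact, live, regular neuron and a heterogeneous family $H$. Let $r\ge1$ and $\ell\ge1$ be the orders of the zeros of $N^{\rm a}$ and $\Delta_0^{\rm f}$ at the origin. There are nonzero real numbers $\Gamma_\nu$ and $\tau$ such that, as $s\to0$,

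$$
\frac{sN^{\rm a}}{\Delta_\nu^{\rm a}}\sim\Gamma_\nu s^{r+1}\quad(\nu>0),\qquad
\frac{N^{\rm f}}{\Delta_0^{\rm f}}\sim\frac1{\tau s^\ell}.
$$

Let $E=\{(p_i)\in(\mathbb R^{\mathcal A})^n:\sum_ip_i=0\}$, with orthogonal projector $\Pi$. Let $\Gamma$ be the symmetric operator on $E$ that multiplies mode $\nu$ by $\Gamma_\nu$. Define

$$
Pp=\Pi\big(H_{i,\mathcal{AA}}^{-1}p_i\big)_i,\qquad
Bu=\Pi(R_iu)_i,\qquad
Q=\sum_i\big(H_{i,\mathcal{II}}-H_{i,\mathcal{IA}}R_i\big).
$$

Then $P\succ0$ on $E$ and $Q\succ0$. Heterogeneity says exactly that $B\ne0$.

**Lemma 2 (Scaling Limit).** Let $\theta$ have the sign of $\tau$, and set

$$
D_\delta^2=\operatorname{diag}\Big(\delta^{-r-1}I_{\mathcal A},\ \frac{n\tau}{\theta}\,\delta^\ell I_{\mathcal I}\Big),\qquad
M_\theta(z)=\begin{bmatrix}z^{r+1}\Gamma+P&-B\\B^\top&\theta z^\ell I+Q\end{bmatrix}.
$$

For all small $\delta>0$, the matrix $J(D_\delta HD_\delta)$ has at least as many eigenvalues in the open right half-plane as $\det M_\theta$ has zeros there, counting multiplicity.

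*Proof.* Put $s=\delta z$ and $G_\delta(z)=D_\delta^2\boldsymbol\Delta(s)^{-1}\mathbf N(s)$. The matrix $D_\delta$ commutes with $\boldsymbol\Delta$ and $\mathbf N$. By (6), the characteristic polynomial equals $\det\boldsymbol\Delta(s)\det(I+G_\delta(z)H)$.

As $\delta\to0$, the diagonal entries of $G_\delta$ have the following limits, locally uniformly in $z\ne0$.

| | mean | disagreement |
|---|---|---|
| active | $\infty$ | $\Gamma_\nu z^{r+1}$ |
| free | $n/(\theta z^\ell)$ | $0$ |

Divide each mean row of $I+G_\delta H$ by its entry of $G_\delta$. On a compact set avoiding $z=0$, these entries and $\det\boldsymbol\Delta(\delta z)$ are finite and nonzero for small $\delta$. With $\mathbf g=H\mathbf x$, the rows then converge, up to constant factors, to those of the system

$$
\sum_ig_{i,\mathcal A}=0,\qquad x_{i,\mathcal I}=u\ \text{ for all }i,\qquad
\Pi\mathbf x_{\mathcal A}+z^{r+1}\Gamma\Pi\mathbf g_{\mathcal A}=0,\qquad
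\theta z^\ell u+\sum_ig_{i,\mathcal I}=0,
$$

where $u$ is the mean of $\mathbf x_{\mathcal I}$.

Take $p=\mathbf g_{\mathcal A}$ and $\mathbf x_{\mathcal I}$ as unknowns. This is a constant invertible substitution. The first two equations do not involve $z$, and they give $p\in E$ and

$$
x_{i,\mathcal A}=H_{i,\mathcal{AA}}^{-1}p_i-R_iu,\qquad \sum_ig_{i,\mathcal I}=B^\top p+Qu .
$$

The last two equations become $M_\theta(z)(p,u)=0$. The limiting determinant is thus a nonzero constant times $\det M_\theta$. Since $\det M_\theta(0)=\det P\det(Q+B^\top P^{-1}B)\ne0$, Hurwitz's theorem applies. ∎

**Lemma 3 (Instability of the Limit).** Let $P,Q\succ0$ and $B\ne0$, and let $\Gamma$ be symmetric and invertible.

1. Suppose $r=\ell=1$ and $\Gamma\succ0$. For every $\theta>0$, $\det M_\theta$ has at least $2c$ zeros with positive real part. Here $c\ge1$ is the dimension of the controllable subspace of $(\Gamma^{-1}P,\Gamma^{-1}B)$.
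2. For all $r,\ell\ge1$ and either prescribed sign, there is a $\theta$ of that sign for which $\det M_\theta$ has a zero with positive real part.

*Proof.* When $\Gamma\succ0$, a congruence by $\Gamma^{-1/2}$ reduces the problem to $\Gamma=I$. We use this in Steps 1 and 4.

*Step 1: part 1.* The zeros are the eigenvalues of

$$
\ddot p=-Pp+Bu,\qquad \theta\dot u=-B^\top p-Qu .
\tag{8}
$$

Let $E_c$ be the smallest $P$-invariant subspace containing the range of $B$. It has dimension $c$. Its orthogonal complement decouples, so we restrict $p$ to $E_c$.

An eigenvalue $\mathrm i\omega$ would give

$$
u^*(\mathrm i\theta\omega I+Q)u=-p^*(P-\omega^2I)p .
$$

For $\omega=0$ this forces $u=0$ and $p=0$. For $\omega\ne0$, the imaginary part forces $u=0$. Then $Pp=\omega^2p$ and $B^\top p=0$, so $p\perp E_c$ and $p=0$. The restricted system thus has no imaginary eigenvalue.

Along (8), the energy

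$$
W=\tfrac12u^\top Qu+p^\top Bu-\tfrac12p^\top Pp-\tfrac12\|\dot p\|^2
\tag{9}
$$

satisfies $\dot W=-\theta\|\dot u\|^2$. On the stable subspace $W$ decreases to zero, so $W\ge0$ there. But $W$ is negative definite on the $2c$-dimensional subspace $\{u=0\}$. The stable subspace therefore has codimension at least $2c$, which proves part 1.

*Step 2: $r\ge2$ or $\Gamma\not\succ0$.* The eigenvalues $\varpi$ of $\Gamma^{-1}P$ are real and nonzero, and one is negative if $\Gamma\not\succ0$. The equation $z^{r+1}=-\varpi$ has a root with positive real part whenever $\varpi<0$ or $r\ge2$. As $|\theta|\to\infty$,

$$
(\theta z^\ell)^{-|\mathcal I|}\det M_\theta(z)\to\det(z^{r+1}\Gamma+P)
$$

locally uniformly in $z\ne0$. Hurwitz's theorem gives the claim.

*Step 3: $\ell\ge3$ or $\theta<0$.* As $|\theta|\to\infty$,

$$
\det M_\theta(|\theta|^{-1/\ell}\zeta)\to\det P\cdot\det\big(\operatorname{sgn}(\theta)\,\zeta^\ell I+Q+B^\top P^{-1}B\big).
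$$

In either case the limit has a zero with positive real part, and Hurwitz's theorem applies again.

*Step 4: the remaining case $r=1$, $\ell=2$, $\Gamma=I$, $\theta>0$.* It suffices to find a zero for which $\zeta=z^2$ is not real, because one square root of $\zeta$ then has positive real part. For $\operatorname{Im}\zeta>0$, the matrix $M_\theta$ is singular exactly when $\theta$ is an eigenvalue of

$$
T(\zeta)=-\zeta^{-1}\big(Q+B^\top(\zeta I+P)^{-1}B\big).
$$

Choose an eigenvalue $\varpi>0$ of $P$ whose spectral projector satisfies $\Pi_\varpi B\ne0$. As $h\downarrow0$,

$$
hT(\mathrm ih)\to\mathrm i\,(Q+B^\top P^{-1}B),\qquad
hT(-\varpi+\mathrm ih)\to-\mathrm i\,\varpi^{-1}B^\top\Pi_\varpi B .
$$

For small $h$, all eigenvalues at the first point lie above the real axis, and some eigenvalue at the second lies below it. Hence $T(\zeta)u=\theta u$ for some $\zeta$ on the segment between these points, some real $\theta$, and some $u\ne0$.

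Taking the imaginary part of $\zeta u^*T(\zeta)u=\zeta\theta\|u\|^2$ gives

$$
\theta\|u\|^2=\|(\zeta I+P)^{-1}Bu\|^2 .
$$

If $\theta=0$, then $Bu=0$ and hence $Qu=0$, which is impossible. So $\theta>0$. ∎

**Remark 1 (Source of the instability).** In (8), $p$ is the disagreement of the gradient perturbations on the active coordinates. It oscillates without damping and carries negative energy in (9). Gradient descent on the free coordinates removes energy, and this makes the oscillation grow. The coupling $B$ is absent for scalar problems and for identical Hessians, so tests of either kind cannot detect this mechanism.

## IV. Convex Stability Analysis

### A. Instability under a Change of Units

**Theorem 1 (Impossibility).** Fix an exact live neuron, a connected undirected graph with $n\ge2$, and nonempty sets $\mathcal A,\mathcal I$. One of the following holds.

1. The neuron is not regular, and $J(H)$ is singular for every $H$.
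2. The neuron is regular. For every heterogeneous family $H$ there is a matrix $D=\operatorname{diag}(d_1I_{\mathcal A},d_2I_{\mathcal I})\succ0$ such that $J(DHD)$ has an eigenvalue with positive real part. For an instance with this Jacobian, the initial states whose trajectories converge to the KKT equilibrium form a Lebesgue null set.

In particular, for some strongly convex quadratic costs in two variables, the KKT equilibrium is not exponentially stable.

*Proof.* Lemma 1 gives the first alternative. Lemmas 2 and 3 give the eigenvalue in the second, and (3) realizes the Hessians by quadratic costs.

The null-set argument is the standard one used in [15]. The time-one map is a $C^1$ local diffeomorphism at the equilibrium. By the center-stable manifold theorem [16, Thm. III.7], all points whose forward orbits stay in a small neighborhood lie in a $C^1$ disk. Its dimension is the number of eigenvalues of the derivative with modulus at most one, so here the disk is a null set. A convergent trajectory lies in the disk at some integer time. The backward flow maps are locally Lipschitz on their domains and so preserve null sets. A countable union over the integer times completes the proof. ∎

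**Corollary 1 (The Flow of [1]).** Consider (5) with arbitrary positive gains on any connected undirected graph with $n\ge2$. Take any instance satisfying Assumption 1 with heterogeneous Hessians, and change its units by

$$
D=\operatorname{diag}(\delta^{-1}I_{\mathcal A},\ \delta^{1/2}I_{\mathcal I}).
$$

For all sufficiently small $\delta>0$, the following hold.

1. The Jacobian has at least two eigenvalues with positive real part. For almost every $H$ it has at least $2(n-1)|\mathcal A|$.
2. From almost every initial state with $\sum_iy_i=0$, the primal trajectory $\mathbf x(t)$ fails to converge to the optimum.

*Proof.* By (7), $r=\ell=1$, $\Gamma_\nu=1/(\nu(1+\beta\rho\nu))>0$ and $\tau=\eta(1+\beta)$. Lemma 2 with $\theta=n\tau$ and part 1 of Lemma 3 give $2c\ge2$ unstable eigenvalues.

We show that $c=(n-1)|\mathcal A|$ for almost every $H$. The minors of the controllability matrix are rational in $H$, so one controllable example suffices. Take $H_{i,\mathcal{AA}}^{-1}=\operatorname{diag}(h^{i+nj})_{j\in\mathcal A}$ with $h>0$ small.

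The $l$th largest eigenvalue of the compression of $\operatorname{diag}(h^i)$ to $\mathbf 1^\perp$ lies in $[h^l/n,h^l]$. The upper bound follows from interlacing. The lower bound follows by testing zero-sum vectors supported on $\{1,\dots,l+1\}$. The eigenvalues of $\Gamma^{-1}P$ therefore have the distinct orders $h^{l+nj}$, and they are simple for small $h$. The matrices $R_i$, and hence $B$, can be prescribed freely by taking $H_{i,\mathcal{II}}$ large. Some choice of $B$ then makes the pair controllable.

For part 2, suppose that $\mathbf x(t)$ converges to the optimum. The stable linear equations for $\boldsymbol\sigma$ and $\mathbf y$ show that these variables, and $\mathbf q$, converge to their equilibrium values. The minimum in (5) is nondecreasing in $\lambda$ and $1$-Lipschitz in $x$. The coordinatewise errors thus satisfy

$$
\tfrac d{dt}|\tilde\lambda|\le-\beta|\tilde\lambda|+|\tilde x|+\beta|\tilde q|
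$$

almost everywhere. Hence $\tilde\lambda\to0$, and then $m\to0$. The whole state converges to the KKT equilibrium, which by the proof of Theorem 1 happens only on a null set. ∎

**Remark 2 (Consequence for the certificates).** Each of the two distributed certificates of [1], Conditions 1 and 2 there, implies a Hurwitz Jacobian at a strictly complementary optimum. The convergence theorems of [1] assume these certificates and are not contradicted. Corollary 1 shows that no choice of gains makes the certificates unnecessary, and that their feasibility depends on the units.

### B. Sharpness of the Dichotomy

Liveness cannot be dropped from Theorem 1, and its first alternative is compatible with global convergence. The two examples below rest on known arguments, from [4] and from [8], [9] respectively.

**Proposition 1 (Frozen Boundary).** The neuron $\dot x=-x+[x-q-w]_+$, with $S=0$, is exact and frozen. Its Jacobian is Hurwitz on every instance satisfying Assumption 1.

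*Proof.* The rest states are $\xi^{\rm a}=0$ and $\xi^{\rm f}=v$. We have $N^{\rm a}=0$, $N^{\rm f}=1$, $\Delta_0^{\rm a}=s+1$ and $\Delta_0^{\rm f}=s$. For $\nu>0$, $\Delta_\nu^{\rm a}=(s+1)(s+\nu)$ and $\Delta_\nu^{\rm f}=(s+\nu)^2$. The neuron is regular, and the active rows in (6) contribute stable factors.

Every other eigenvalue is nonzero and satisfies $((sI+\mathbf L)^2+sH_{\mathcal{II}})\mathbf x=0$ for a unit vector $\mathbf x$. Thus

$$
s^2+s\,\mathbf x^*(2\mathbf L+H_{\mathcal{II}})\mathbf x+\|\mathbf{Lx}\|^2=0,
$$

whose nonzero roots have negative real part. ∎

**Proposition 2 (Singular Jacobian).** The neuron

$$
\dot x=-w-q+\psi,\qquad\dot\lambda=\psi-\lambda,\qquad S=-\psi,\qquad\psi=[\lambda-x]_+,
$$

is exact and live. Under Assumption 1, $x_i(t)\to x^*$ for every agent, from every initial state with $\sum_iy_i=0$. However, every choice of $\lambda_i\ge0$ with mean $\lambda^*$ gives an equilibrium with $x_i=x^*$ and $q_i=\lambda_i$.

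*Proof.* Exactness, $N^{\rm a}=s$, and the listed equilibria follow by substitution. With $\mathbf v=\mathbf y-\mathbf{Lx}$, the flow becomes

$$
\dot{\mathbf x}=-2\mathbf{Lx}-\mathbf v-\nabla f(\mathbf x)+\boldsymbol\psi,\qquad
\dot{\mathbf v}=\mathbf L^2\mathbf x,\qquad
\dot{\boldsymbol\lambda}=\boldsymbol\psi-\boldsymbol\lambda .
$$

Let tildes denote errors from the KKT equilibrium, and put

$$
V=\tfrac12\big(\|\tilde{\mathbf x}\|^2+\|\tilde{\boldsymbol\lambda}\|^2+\|\mathbf L^\dagger\tilde{\mathbf v}\|^2\big).
$$

Since $\tilde{\mathbf v}$ has mean zero, $V$ is positive definite and the terms containing $\tilde{\mathbf v}$ cancel in $\dot V$. The positive part satisfies $\|\tilde{\boldsymbol\psi}\|^2\le\langle\tilde{\boldsymbol\psi},\tilde{\boldsymbol\lambda}-\tilde{\mathbf x}\rangle$. For a common strong convexity modulus $\mu$, it follows that

$$
\dot V\le-\mu\|\tilde{\mathbf x}\|^2-\|\tilde{\boldsymbol\psi}-\tilde{\boldsymbol\lambda}\|^2 .
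$$

The trajectory is bounded. So $\tilde{\mathbf x}$ is square integrable with bounded derivative, and it tends to zero. ∎

### C. Critical Curvature

We return to (5) and ask how much strong convexity excludes the instability. Suppose that $\mathcal Le=\nu e$ for some $e\in\{\pm1\}^n$ and $\nu>0$. On an even ring with unit weights this holds with $e_i=(-1)^i$ and $\nu=4$. Take $d=2$, $\mathcal A=\{1\}$, and

$$
H_i=\begin{bmatrix}h_1&e_ih_{12}\\e_ih_{12}&h_2\end{bmatrix}.
$$

The vectors with $x_i=(e_ia,u)$ form a subspace invariant under $\mathbf Z(s)$ and $H$. Hence each root with $\operatorname{Re}s>0$ of

$$
\big(Z_\nu^{\rm a}(s)+h_1\big)\big(Z_0^{\rm f}(s)+h_2\big)=h_{12}^2
\tag{10}
$$

is an eigenvalue of $J(H)$.

**Proposition 3 (Curvature Lower Bound).** On such a graph, let the gains be arbitrary positive numbers and suppose that

$$
0<\mu<\mu_0(\nu):=\frac{\eta(1+\beta)\,\nu\,(1+\beta\rho\nu)}{1+\beta(\eta+\rho)\nu+(\rho+1/\gamma_s)\nu^2}.
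$$

Then some quadratic instance with $d=2$ and $H_i\succeq\mu I$ has a Jacobian eigenvalue with positive real part.

*Proof.* Take $H_i=\mu I+K(1,\delta e_i)^\top(1,\delta e_i)$ with $K,\delta>0$. Equation (10) becomes

$$
\delta^2(Z_\nu^{\rm a}+\mu)+Z_0^{\rm f}+\mu+K^{-1}(Z_\nu^{\rm a}+\mu)(Z_0^{\rm f}+\mu)=0 .
\tag{11}
$$

By (7), $Z_0^{\rm f}=\tau s+O(s^2)$ with $\tau=\eta(1+\beta)$, and $Z_\nu^{\rm a}=C_2s^{-2}+C_1s^{-1}+O(1)$. Here $C_2=\nu(1+\beta\rho\nu)$, and $C_1$ is the denominator of $\mu_0(\nu)$.

Omit the last term of (11) and put $s=\delta z$. This gives

$$
C_2z^{-2}+\mu+\delta\,(C_1z^{-1}+\tau z)+O(\delta^2)=0 .
$$

The root $\mathrm i\sqrt{C_2/\mu}$ at $\delta=0$ is simple. The implicit function theorem continues it as

$$
z=\mathrm i\sqrt{C_2/\mu}+\delta\,\frac{\tau C_2-\mu C_1}{2\mu^2}+O(\delta^2).
$$

Since $\mu<\tau C_2/C_1$, its real part is positive for small $\delta$. Fix such a $\delta$. By Hurwitz's theorem, (11) has a nearby root for large $K$. ∎

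The nominal gains of [1] are

$$
\eta=1,\quad\varepsilon=0.05,\quad\beta=0.4,\quad\rho=10,\quad\gamma_s=0.5 .
\tag{12}
$$

For these gains put $\mu_*=\mu_0(4)=95.2/210.6=476/1053$. The matching upper bound rests on the following lemma, which is proved in the Appendix.

**Lemma 4 (Separating Line).** Assume (12). For every $\omega>0$ there is a real number $\varphi$ such that

$$
\omega^2\big(\operatorname{Re}Z_\nu^\alpha(\mathrm i\omega)+\mu_*\big)-\varphi\,\omega\operatorname{Im}Z_\nu^\alpha(\mathrm i\omega)>0
\tag{13}
$$

for both types $\alpha$ and all $\nu\in[0,4]$.

**Theorem 2 (Exact Critical Curvature).** Consider (5) with the gains (12), under Assumption 1.

1. If $\nu_n\le4$ and $H_i\succeq\mu_*I$ for all $i$, the KKT equilibrium is locally exponentially stable. This holds for every dimension and active set, with no upper bound on the Hessians.
2. On every even ring with unit weights and for every $\mu\in(0,\mu_*)$, the KKT equilibrium is exponentially unstable for some $\mu$-strongly convex quadratic costs in two variables.

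*Proof.* Part 2 is Proposition 3 with $\nu=4$. We prove part 1.

*Step 1: no imaginary eigenvalues.* Zero is excluded by regularity. If $\mathrm i\omega$ were an eigenvalue with $\omega>0$, then $(\mathbf Z(\mathrm i\omega)+H)\mathbf x=0$ for a unit vector $\mathbf x$. Average (13), using the squared moduli of the modal components of $\mathbf x$ as weights. The result is $\omega^2(\mu_*-\mathbf x^*H\mathbf x)>0$, a contradiction.

*Step 2: stability for $H=I$.* In this case (6) factors over the modes. Apart from $s+\gamma_s$, the mean modes contribute

$$
0.05s^3+1.02s^2+1.4s+1\qquad\text{and}\qquad0.05s^3+1.07s^2+2.4s+1 .
$$

Both cubics satisfy the Routh criterion.

For $\nu\in(0,4]$, the monic quintic $\Delta_\nu^\alpha+sN^\alpha$ has a positive constant term. It has no imaginary root, by (13) and $\mu_*<1$. As $\nu\downarrow0$ it tends to $s(\Delta_0^\alpha+N^\alpha)$. For small $\nu$, four roots are therefore stable, and the fifth is real. The fifth is negative by the sign of the constant term. By continuity the quintic is Hurwitz for all $\nu\in(0,4]$.

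*Step 3: homotopy.* The segment from $I$ to $H$ stays in $\{H\succeq\mu_*I\}$. By Step 1 no eigenvalue meets the imaginary axis along it, so $J(H)$ is Hurwitz. ∎

At the value $\mu=0.5$ used in [1], the Jacobian certificate is thus feasible for every strictly complementary instance on a unit-weight ring. At $\mu=0.45$ it is not. Some restriction on the graph is necessary, because momentum causes a second instability on dense graphs.

**Proposition 4 (Dense Graphs).** Fix any positive gains and any $\varkappa\in(0,1)$. There is $\vartheta\in(0,1)$ with the following property. For all large even $n$, the flow (5) on the unit-weight complete graph is unstable at an interior optimum with $d=1$, when half of the agents have each of the curvatures $\vartheta\rho n(1\pm\varkappa)$.

*Proof.* Put $h=\vartheta\rho n$ and $H_i=h(1+\varkappa e_i)$, where $e$ is a balanced sign vector. Then $\mathcal Le=ne$. On the span of $\mathbf 1$ and $e$, the characteristic equation is $(Z_0^{\rm f}+h)(Z_n^{\rm f}+h)=\varkappa^2h^2$.

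Set $\omega=\sqrt{h/\varepsilon}$ and $s=\mathrm i\omega+\zeta$. For bounded $\zeta$, (7) gives

$$
Z_0^{\rm f}+h=\mathrm i\omega(2\varepsilon\zeta+\eta+\beta\varepsilon)+O(1),\qquad
Z_n^{\rm f}+h=\frac{\rho(1-\vartheta)n^2}{\mathrm i\omega}+O(n).
$$

After division by $\rho n^2$, the equation tends to $(1-\vartheta)(2\varepsilon\zeta+\eta+\beta\varepsilon)=\varkappa^2\vartheta^2\rho$. Its root is positive for $\vartheta$ close to one, and Hurwitz's theorem applies. ∎

## V. Numerical Example

The following instance is verified by exact arithmetic, without simulation. Use the gains (12) and the ten-agent ring of [1]. Take the costs (3) with

$$
x^*=(0,1),\qquad\lambda^*=(1,0),\qquad
H_i=\begin{bmatrix}10^4&95(-1)^i\\95(-1)^i&1\end{bmatrix}.
$$

These are Gram matrices of two features with correlation $\pm0.95$ whose scales differ by a factor of $100$. From (7),

$$
\begin{aligned}
s^2(s+\tfrac12)(Z_4^{\rm a}+10^4)&=34+173.3s+5200.84s^2+10045.09s^3+\cdots,\\
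(s+1)(Z_0^{\rm f}+1)&=1+2.4s+1.07s^2+0.05s^3 .
\end{aligned}
$$

Subtracting $95^2s^2(s+\frac12)(s+1)$ from their product turns (10) into $\sum_{l=0}^8a_ls^l=0$, with

$$
a_0=34,\qquad a_1=254.9,\qquad a_2=1140.64,\qquad a_3=9176.737 .
$$

A real polynomial with $a_0>0$ and all roots in the closed left half-plane satisfies $a_1a_2\ge a_0a_3$. This is the second Hurwitz inequality for the reversed polynomial, extended by continuity. Here

$$
a_1a_2<291{,}000<312{,}000<a_0a_3 .
$$

The KKT equilibrium is therefore exponentially unstable. As in Corollary 1, almost every primal trajectory fails to converge to the optimum.

The initialization prescribed in [1], namely $\mathbf y(0)=\boldsymbol\sigma(0)=0$, does not suppress the unstable mode. The $(\mathbf y,\boldsymbol\sigma)$ diagonal block of the Jacobian is Hurwitz, so an unstable left eigenvector cannot vanish on that subspace of initial errors.

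## VI. Conclusion

Within the class (1), an exact neuron with fixed gains cannot keep its boundary coordinates live and also be exponentially stable on all strongly convex quadratics. For the flow of [1], a change of units destabilizes every heterogeneous, strictly complementary instance, whatever the gains. For its nominal gains on even rings, local stability is guaranteed down to curvature $476/1053$ and no further.

The impossibility theorem does not cover gains adapted to the data, neurons that differ between agents or couple coordinates, or neurons that read their neighbors' trackers or multipliers. Part 1 of Theorem 2 is local. Whether the same threshold governs global convergence is not settled here.

## Appendix: Term-by-Term Proof of Lemma 4

Write $\Omega=\omega^2$ and $\mu=\mu_*=0.45204\ldots$, and choose

$$
\varphi=\begin{cases}\mu/1.4+0.3\,\Omega,&0<\Omega\le0.08,\\ 0.35-0.05\,\Omega,&\Omega>0.08 .\end{cases}
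$$

The left side of (13) has the form $c_0+c_1\nu+c_2\nu^2$. Put $U=(2\varphi-4\Omega)/(1+4\Omega)$. Substituting (12) into (7) gives

$$
\begin{aligned}
c_0^{\rm a}&=\Omega(\mu+0.4-0.05\Omega)+\varphi(1-1.02\Omega),\\
c_1^{\rm a}&=11.02\Omega-1+\varphi(4.4-0.05\Omega),\\
c_2^{\rm a}&=10\varphi-4+U,\\
(1+\Omega)c_0^{\rm f}&=\Omega\big[\mu+(\mu+0.33)\Omega-0.05\Omega^2-\varphi(1.4+1.02\Omega)\big],\\
(1+\Omega)c_1^{\rm f}&=\Omega\big[15.4+11.02\Omega+\varphi(4.33-0.05\Omega)\big],\\
(1+\Omega)c_2^{\rm f}&=\varphi(14+10\Omega)-4\Omega+(1+\Omega)U .
\end{aligned}
$$

For each type it suffices to prove

$$
c_0>0,\qquad c_1>0,\qquad \Sigma:=c_0+4c_1+16c_2>0 .
$$

Indeed, $c_0\nu^{-2}+c_1\nu^{-1}+c_2$ is then decreasing on $(0,4]$ and positive at $4$. For the active type,

$$
(1+4\Omega)\Sigma^{\rm a}=\varphi\,(210.6+713.18\Omega-4.88\Omega^2)-68-(291.52-\mu)\Omega+(177.87+4\mu)\Omega^2-0.2\Omega^3 .
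$$

*Low frequencies.* Let $0<\Omega\le0.08$, so that $0.32<\varphi<0.35$ and $U>0$. The coefficients $c_0^{\rm a},c_1^{\rm a},c_1^{\rm f},c_2^{\rm f}$ are positive by inspection. The constant term of $(1+4\Omega)\Sigma^{\rm a}$ vanishes by the definition of $\mu_*$. Expanding gives

$$
(1+4\Omega)\Sigma^{\rm a}\ge2\Omega+392\Omega^2-2\Omega^3>0,\qquad
(1+\Omega)c_0^{\rm f}\ge\Omega^2(0.032-0.356\Omega)>0 .
$$

*High frequencies.* Let $\Omega>0.08$. For the active type,

$$
\begin{aligned}
c_0^{\rm a}&=0.35+(\mu-0.007)\Omega+0.001\Omega^2>0,\\
c_1^{\rm a}&=0.54+10.7825\Omega+0.0025\Omega^2>0,\\
(1+4\Omega)\Sigma^{\rm a}&\ge5.7-52\Omega+142\Omega^2>0,
\end{aligned}
$$

where the last step uses $52^2<4\cdot5.7\cdot142$. For the free type we use $U\ge-1.025$ and obtain

$$
\begin{aligned}
(1+\Omega)c_0^{\rm f}&\ge\Omega(0.495\Omega-0.038)>0,\\
(1+\Omega)c_1^{\rm f}&\ge16.9\Omega+10.7\Omega^2>0,\\
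(1+\Omega)c_2^{\rm f}&\ge3.875-2.225\Omega-0.5\Omega^2 .
\end{aligned}
$$

The last two lines give $c_1^{\rm f}+4c_2^{\rm f}>0$, and hence $\Sigma^{\rm f}>0$. ∎
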